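# Tight inapproximability of the best-conditioned reduction to MFCQ

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reduction rewrites the constraints of a nonlinear program around a feasible point, by deleting constraints and turning inequalities into equations, without changing the feasible set locally. Andreani, da Rosa and Secchin proved that their constant-rank condition C-CRSC yields a local error bound and a reduction satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ). We determine how well a polynomial-time algorithm can control the error bound constant of such a reduction. Let $r$ be the rank of the gradients of the constraints that act as equations, and fix $\varepsilon,\gamma>0$. Under C-CRSC and with rational gradients, a known exchange method comes within a factor $(1+\varepsilon)r$ of the best reduction to MFCQ. We prove that achieving the factor $(1-\varepsilon)r$ is NP-hard, already for linear constraints with polynomially bounded integer coefficients. If the output may keep $s\le r^{1-\gamma}$ redundant equations, the threshold has order $r/\sqrt{s+1}$. With $O(r)$ equations, the factor $r^{1/2-\gamma}$ is still NP-hard. For linear equations alone we prove hardness within $(1-\varepsilon)\sqrt r$, which also applies to selecting a square submatrix with the largest least singular value. For reductions to linearly independent gradients, even exponential factors are NP-hard.

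## 1 Introduction

Our setting is the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

with $\mathcal C^1$ constraints $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$, feasible set $\Omega$, and a point $x^*\in\Omega$.

Redundant constraints can destroy strong constraint qualifications (CQs), such as the linear independence CQ (LICQ) and the Mangasarian–Fromovitz CQ (MFCQ). Lu [16] and Minchenko [18] showed that, under constant-rank assumptions, MFCQ can be restored near $x^*$ by deleting constraints and replacing some inequalities by equations. Minchenko's assumption is the *constant rank of the subspace component* (CRSC) of [3].

Andreani, da Rosa and Secchin [2] call such a rewriting a *reduction*. They introduced a weaker condition, *constrained CRSC* (C-CRSC), and proved that it gives both a reduction to MFCQ and a local error bound. In their conclusions they propose to develop algorithms for reductions and to study their numerical impact.

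A system usually has many reductions to MFCQ. They describe the same set near $x^*$, but their numerical quality can differ greatly. We measure it by the *modulus*, the best constant with which the constraint violation locally bounds the distance to $\Omega$. The modulus says how far an almost feasible point can be from $\Omega$, and it bounds the penalty parameter needed for exact penalization of Lipschitz objectives.

**Example 1** (The choice of the reduction matters). *Let $h(x)=(x_1,\ x_1+\delta x_2,\ x_2)$ with $0<\delta<1$, so that $\Omega=\{0\}$. Any two of the equations form a reduction to MFCQ. Keeping $h_1$ and $h_3$ gives the modulus $\sqrt2$. Keeping $h_1$ and $h_2$ gives a modulus of at least $2/\delta$, as the multiples of $(1,-2/\delta)$ show.*

A natural strengthening of the results of [2] would therefore be an efficient construction of a reduction whose modulus is close to the best one, $\kappa^*$. We show exactly how close one can get. The answer depends on the rank $r$ of the gradients of the constraints that act as equations.

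The closest earlier work concerns the selection of columns of a matrix. Çivril and Magdon-Ismail [8] and Ipsen and Saibaba [15] proved NP-hardness, and excluded approximation schemes, for criteria such as the least singular value and the condition number. Nikolov, Singh and Tantipongpipat [19] proved constant-factor hardness for the Frobenius norm of the inverse of a square submatrix. Exponential factors are known to be hard for the volume [9], but they amount to a constant per dimension. We know of no earlier hardness factor that grows with the dimension for the norm of the inverse of a freely chosen square submatrix. On the algorithmic side, exchange methods that locally maximize a determinant are well understood [5, 7, 17]. They apply directly under C-CRSC (Theorem 1), and we include them only to show that our lower bounds are tight.

Our contributions are the following lower bounds, in which $\varepsilon,\gamma>0$ are fixed.

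- *The approximation threshold for reductions to MFCQ is $r$.* Under C-CRSC the factor $(1+\varepsilon)r$ is achievable in polynomial time. We prove that the factor $(1-\varepsilon)r$ is NP-hard. This holds for linear systems, even when some reduction is promised to be almost as well conditioned as the original system (Theorem 3).

- *Hardness persists without inequalities.* For linear equations the factor $(1-\varepsilon)\sqrt r$ is NP-hard, both for the modulus and for the least singular value (Theorem 2). Here we do not have a matching algorithm.

- *MFCQ cannot be replaced by LICQ.* For linear systems that admit a reduction to LICQ, approximating the best one is NP-hard within exponential factors, even when $r=1$ (Theorem 4).

- *Keeping redundant equations helps only as much as the exchange method shows.* With $s\le r^{1-\gamma}$ extra equations, the threshold has order $r/\sqrt{s+1}$ (Theorem 5). With any constant multiple of $r$ equations, the factor $r^{1/2-\gamma}$ remains NP-hard, while $2r$ equations suffice for the factor $2\sqrt r$ (Theorem 6).

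Section 2 recalls the CQs and gives the upper bounds. Section 3 constructs a hard family of linear equations. Section 4 derives the threshold for MFCQ and treats LICQ. Section 5 deals with reductions that keep some redundancy, and Section 6 concludes.

**Notation:** We write $d(x,\Omega)$ for the Euclidean distance to $\Omega$, $e_k$ for a coordinate vector and $\mathbf 1$ for the vector of ones. The rows of a matrix $A$ are identified with linear forms, and $A_S$ consists of the rows indexed by $S$. The operator norm from $\|\cdot\|_a$ to $\|\cdot\|_b$ is $\|\cdot\|_{a\to b}$. A task is *NP-hard* if a polynomial-time algorithm for it would imply P = NP. A *formula* is an instance of 3SAT. The word *reduction* always refers to constraint systems.

## 2 Reductions and their moduli

Let $J(x^*)$ be the set of active inequalities. The linearized cone at $x^*$ is

$$L_\Omega(x^*)=\{d \mid \nabla h(x^*)^td=0,\ \nabla g_{J(x^*)}(x^*)^td\le0\}.$$

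As in [3], let $J_-$ be the set of $j\in J(x^*)$ such that $-\nabla g_j(x^*)=\nabla h(x^*)\lambda+\nabla g_{J(x^*)}(x^*)\mu$ for some $\lambda$ and some $\mu\ge0$. Put $J_+=J(x^*)\setminus J_-$.

**Definition 1.** *The point $x^*$ satisfies*

1. *LICQ if the gradients of the equations and of the active inequalities are linearly independent at $x^*$;*
2. *MFCQ if the gradients of the equations are linearly independent at $x^*$ and some $d\in L_\Omega(x^*)$ has $\nabla g_j(x^*)^td<0$ for all $j\in J(x^*)$;*
3. *C-CRSC [2] if there are $\mathcal I\subseteq\{1,\dots,m\}$ and $\mathcal J\subseteq J_-$ such that*
   - *the gradients of $h_{\mathcal I},g_{\mathcal J}$ have constant rank near $x^*$;*
   - *each $-\nabla g_j(x^*)$, $j\in\mathcal J$, is a combination of these gradients at $x^*$, with nonnegative coefficients on $\mathcal J$;*
   - *the gradients of $h,g_{J_-}$ have constant rank near $x^*$ on the set $\{h_{\mathcal I}=0,\ g_{\mathcal J}=0\}$.*

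CRSC is the case $\mathcal I=\mathcal J=\emptyset$. In particular, linear constraints satisfy C-CRSC.

**Definition 2.** *Following [2], a* reduction *is a system*

$$h_{I'}(x)=0,\qquad g_{J'_=}(x)=0,\qquad g_{J'}(x)\le0,$$

*with $J'_=\subseteq J_-$ and $J'\cap J'_==\emptyset$, whose solution set agrees with $\Omega$ near $x^*$. It is an* MFCQ-reduction *or an* LICQ-reduction *if it satisfies that CQ at $x^*$. Its* residual *and* modulus *are*

$$R(x)=\|(h_{I'}(x),\,g_{J'_=}(x),\,g_{J'}(x)_+)\|_\infty,\qquad \inf\{M\ge 0\mid d(x,\Omega)\le M R(x)\text{ for all }x\text{ near }x^*\}.$$

*We denote by $\kappa$ the modulus of the original system and by $\kappa^*$ the least modulus of an MFCQ-reduction.*

The local error bound property says that $\kappa<\infty$. For a homogeneous linear system and $x^*=0$, the modulus is the Hoffman-type constant [14]

$$\sup\{d(x,\Omega)\mid R(x)\le1\}.$$

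We use three known facts.

**Lemma 1.**

1. *([18, Lemma 3.2]) An active index $j$ lies in $J_-$ if and only if $\nabla g_j(x^*)^td=0$ for all $d\in L_\Omega(x^*)$.*
2. *([2, Lemma 4]) Every MFCQ-reduction has $J'\cap J_-=\emptyset$.*
3. *([2, Theorems 5 and 6]) Under C-CRSC, $g_{J_-}$ vanishes on $\Omega$ near $x^*$, and $\kappa<\infty$.*

List the functions $h_1,\dots,h_m$ and $g_j$, $j\in J_-$, as $c_i$, $i\in E$. Put $a_i=\nabla c_i(x^*)$ and

$$r=\operatorname{rank}\{a_i\mid i\in E\}.$$

We assume $r\ge1$. A set $S\subseteq E$ is *spanning* if its gradients have rank $r$, and it is a *basis* if also $|S|=r$. Let $R_S$ and $\kappa_S$ be the residual and the modulus, defined by the formulas above, of the system

$$c_S(x)=0,\qquad g_{J_+}(x)\le0. \tag{1}$$

The next lemma shows that, under C-CRSC, choosing a reduction amounts to choosing a basis.

**Lemma 2.** *Suppose that $x^*$ satisfies C-CRSC, and let $S$ be spanning.*

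1. *System (1) is a reduction. If every $a_i$ is a combination of $\{a_j\mid j\in S\}$ whose coefficients have $\ell_1$-norm at most $\Lambda\ge1$, then $\kappa_S\le\Lambda\kappa_E$.*
2. *If $S$ is a basis, then (1) is an MFCQ-reduction.*
3. *We have $\kappa_E\le\kappa^*=\min\{\kappa_B\mid B\text{ is a basis}\}$.*

*Proof.* Near $x^*$, the residual $R_E$ is at least the original residual, so $\kappa_E\le\kappa<\infty$. Let $\bar x$ be a projection of $x$ onto $\Omega$. As $x\to x^*$ we have $\bar x\to x^*$, so eventually $c_E(\bar x)=0$ by Lemma 1. Since the $c_i$ are $\mathcal C^1$,

$$c_i(x)=a_i^t(x-\bar x)+o(d(x,\Omega)),\qquad i\in E.$$

Hence $R_E(x)\le\Lambda R_S(x)+o(d(x,\Omega))$. For every $M>\kappa_E$ this gives

$$(1-o(1))\,d(x,\Omega)\le M\Lambda R_S(x),$$

so $\kappa_S\le\Lambda\kappa_E$. Some finite $\Lambda$ exists for every spanning $S$. Thus the solutions of (1) near $x^*$ lie in $\Omega$, and the converse inclusion follows from Lemma 1. This proves item 1.

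By Lemma 1, each $j\in J_+$ has a direction $d^j\in L_\Omega(x^*)$ with $\nabla g_j(x^*)^td^j<0$. The sum of these directions is orthogonal to all $a_i$ and makes all these products negative. This proves item 2.

Finally, the equations of any MFCQ-reduction have independent gradients, so their indices lie in a basis $B$. By Lemma 1, its residual is at most $R_B$ near $x^*$, and so its modulus is at least $\kappa_B$. Since $R_B\le R_E$, we also have $\kappa_B\ge\kappa_E$. ∎

### 2.1 What an exchange method achieves

The input of the algorithm below consists of the gradients at $x^*$ of the equations and active inequalities, assumed rational. The method and its determinant estimate come from [5] for $s=0$ and from [7, 17] in general. We repeat the short argument.

**Theorem 1.** *Fix $\varepsilon>0$ and suppose that $x^*$ satisfies C-CRSC. Given the gradients and an integer $s\ge0$, one can find in polynomial time a reduction with at most $r+s$ equations and modulus at most*

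$$(1+\varepsilon)\sqrt{\frac{r(r+s)}{s+1}}\;\kappa^*.$$

*For $s=0$ it is an MFCQ-reduction with modulus at most $(1+\varepsilon)r\kappa^*$.*

*Proof.* We may take $\varepsilon$ rational. Compute $J_-$ by linear programming, and write the $a_i$ in rational coordinates of their span. If $r+s\ge|E|$, return $S=E$.

Otherwise, start from a spanning list of $k=r+s$ indices, with repetitions allowed, and let $G=\sum a_ia_i^t$ over the list. While replacing one entry multiplies $\det G$ by more than $1+\varepsilon/(k+1)$, make that replacement. All determinants that occur are positive rationals of polynomial bit length, so there are polynomially many steps.

At termination, fix a gradient $a$ indexed by $E$ and put $\tau=a^tG^{-1}a$. Append $a$ to the list, and add up the determinants obtained by deleting each of the $k+1$ entries in turn. By the matrix determinant lemma, the sum is

$$(k+1-r)\det(G+aa^t)=(s+1)(1+\tau)\det G.$$

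By the stopping rule it is at most $(k+1+\varepsilon)\det G$. Hence $\tau\le(r+\varepsilon)/(s+1)$.

The coefficients $\lambda_i=a_i^tG^{-1}a$ satisfy $\sum\lambda_ia_i=a$ and $\sum\lambda_i^2=\tau$. Their $\ell_1$-norm is therefore at most $\sqrt{k\tau}$, and Lemma 2 finishes the proof. ∎

From now on all systems are homogeneous and linear, and $x^*=0$. The gradients then describe the whole system, so the lower bounds also apply to algorithms with full access to the constraints.

## 3 A hard family of linear equations

The construction has two parts. The first is a *block* of equations that encodes a formula and depends on a linear form $\sigma$ in other variables. Unless the equations selected from the block describe a satisfying assignment, an error in $\sigma$ passes to one of the block variables. Selecting one more equation from the block can prevent this, but a basis must then give up an equation from the second part, the *core*. The core is designed so that this is equally harmful.

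Let $\varphi$ be a formula with Boolean variables $X_1,\dots,X_N$ and $Q\ge1$ clauses, and put $b=N+Q\ge2$. Let $K\ge1$ be an integer. Introduce real variables $t\in\mathbb R^N$ and $z\in\mathbb R^Q$, with one coordinate $z_C$ for each clause $C$. For each literal $\ell$ define

$$v_\ell=\begin{cases}\sigma+Kt_i&\text{if }\ell=X_i,\\ \sigma-Kt_i&\text{if }\ell=\neg X_i.\end{cases}$$

The *block of $\varphi$ attached to $\sigma$* consists of the forms

$$Kv_\ell\quad(\ell\text{ a literal}),\qquad\qquad K(z_C-v_\ell)\quad(C\text{ a clause},\ \ell\in C).$$

A set of $b$ block forms is *regular* if its coefficient matrix with respect to $(t,z)$ is nonsingular.

**Lemma 3.**

1. *If $\varphi$ is satisfiable, there is a regular set such that $\|(t,z)\|_\infty\le(|\sigma|+2)/K$ whenever all its forms have absolute value at most $1$.*
2. *Fix a regular set and a value of $\sigma$, and let $(t,z)$ be the unique point at which the forms of the set vanish. Declare $X_i$ true exactly when $t_i<0$. Then either this assignment satisfies $\varphi$, or $z_C\ge\sigma$ for some clause $C$.*

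*Proof.* For item 1, fix a satisfying assignment. Select $Kv_\ell$ for the $N$ true literals. For each clause $C$, select $K(z_C-v_\ell)$ for one true literal $\ell\in C$. The coefficient matrix is triangular with nonzero diagonal. If the selected forms are bounded by $1$, then $|v_\ell|\le1/K$ for each true literal. Hence $|t_i|\le(|\sigma|+1)/K$ and $|z_C|\le2/K$.

For item 2, every false literal has $v_\ell\ge\sigma$ by the definition of the assignment. Suppose that all literals of a clause $C$ are false. A regular set contains a form that involves $z_C$. Thus $z_C=v_\ell\ge\sigma$ for some $\ell\in C$. ∎

We now add the core. It uses the all-ones linear relation, a familiar extremal example in submatrix selection. Given a rational $\varepsilon\in(0,1)$, put

$$D=\lceil4b/\varepsilon\rceil,\qquad r=D+b,\qquad K=r^4.$$

Since $b+1\le2b\le\varepsilon r/2$, we have

$$D-1\ge(1-\varepsilon/2)\,r,\qquad r\ge8/\varepsilon. \tag{2}$$

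Let $u=(\xi,t,z)\in\mathbb R^D\times\mathbb R^N\times\mathbb R^Q$. The rows of the matrix $A^\varphi$ are the core forms $\xi_1,\dots,\xi_D$ and the block of $\varphi$ attached to

$$\sigma=\xi_1+\dots+\xi_D.$$

This matrix has full column rank $r$, and its entries are integers of absolute value at most $r^8$.

**Lemma 4.** *Let $A=A^\varphi$.*

1. *If $\varphi$ is satisfiable, some basis $B$ satisfies*
$$\|A_B^{-1}\|_{\infty\to\infty}\le1,\qquad\|A_B^{-1}\|_{\infty\to2}\le\sqrt{D+1},\qquad\|A_B^{-1}\|_{2\to2}\le\sqrt{1+1/D}.$$
2. *From any basis $B$ one can compute in polynomial time either a satisfying assignment or a vector $u$ with*
$$\|A_Bu\|_\infty\le1,\qquad\|A_Bu\|_2\le\sqrt D,\qquad\|u\|_\infty\ge D-1. \tag{3}$$

*Proof.* For item 1, let $B$ consist of the core forms and the regular set from item 1 of Lemma 3. If $\|A_Bu\|_\infty\le1$, then $|\sigma|\le D$, and so

$$\|(t,z)\|_2\le\sqrt b\,(D+2)/r^4\le1/\sqrt D.$$

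By homogeneity, $\|(t,z)\|_2\le\|A_Bu\|_\infty/\sqrt D$ for all $u$. The three bounds follow because $\xi$ is a subvector of $A_Bu$.

For item 2, suppose first that $B$ omits a core form $\xi_k$. Take $\xi=De_k-\mathbf 1$ and $(t,z)=0$. Then $\sigma=0$, so all block forms vanish. The other core forms equal $-1$, while $\xi_k=D-1$. Thus (3) holds.

Suppose instead that $B$ contains all core forms. Its remaining $b$ forms are then a regular set. Take $\xi=\mathbf 1$, so that $\sigma=D$, and choose $(t,z)$ to make these $b$ forms vanish. Lemma 3 gives either a satisfying assignment or a coordinate $z_C\ge D$. In the latter case (3) holds. ∎

For a system $Au=0$ of full column rank, the MFCQ-reductions are the bases, and $\kappa_B=\|A_B^{-1}\|_{\infty\to2}$. This gives our first lower bound.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Consider integer matrices $A$ of full column rank $r$ with entries of absolute value at most $r^8$. Each of the following tasks is NP-hard:*

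1. *finding an MFCQ-reduction of $Au=0$ with modulus at most $(1-\varepsilon)\sqrt r\,\kappa^*$;*
2. *finding a basis $B$ for which $\|A_B^{-1}\|_{2\to2}$ is at most $(1-\varepsilon)\sqrt r$ times its minimum over all bases.*

*Estimating either optimal value within the same factor is also NP-hard.*

*Proof.* We may take $\varepsilon$ rational. Let $A=A^\varphi$. A vector satisfying (3) shows that

$$\|A_B^{-1}\|_{\infty\to2}\ge D-1,\qquad\|A_B^{-1}\|_{2\to2}\ge(D-1)/\sqrt D.$$

For both norms, the ratio of this lower bound to the upper bound in item 1 of Lemma 4 is

$$\frac{D-1}{\sqrt{D+1}}\ge(1-\varepsilon/2)\sqrt r,$$

by (2). If $\varphi$ is satisfiable, a basis of the required quality therefore admits no vector satisfying (3). Lemma 4 then turns it into a satisfying assignment. If $\varphi$ is unsatisfiable, every basis admits such a vector. This also gives the gap between the optimal values in the two cases. ∎

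**Remark 1.** Goreinov, Tyrtyshnikov and Zamarashkin [13] conjectured that every real $M\times r$ matrix with orthonormal columns has an $r\times r$ submatrix whose inverse has spectral norm at most $\sqrt M$. The case $r=2$ was proved in [20]. If the conjecture holds, then $\sqrt r$ is the exact threshold for estimating the optimum in item 2.

To see this, let $w$ be a rational probability vector with common denominator $M$ such that $G_w=\sum w_ia_ia_i^t$ is positive definite. Apply the conjecture to the matrix with $Mw_i$ copies of the row $a_i^tG_w^{-1/2}/\sqrt M$. This gives a basis with $A_B^tA_B\succeq G_w$. Conversely, $A_B^tA_B=rG_w$ for the uniform weights on $B$. Hence

$$\lambda^*\le\max_B\lambda_{\min}(A_B^tA_B)\le r\lambda^*,\qquad\text{where }\lambda^*=\max_w\lambda_{\min}(G_w).$$

The number $\lambda^*$ is the maximum of a concave function over a simplex, and it can be computed to any fixed relative accuracy in polynomial time.

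## 4 The threshold for reductions to MFCQ

Lemma 4 has a gap of almost $r$ in the sup-norm of $u$, but only about $\sqrt r$ in the Euclidean norm. We now add inequalities that make the Euclidean distance to $\Omega$ detect the sup-norm of $u$.

Let $A$ have full column rank $r\ge3$. For a spanning set $S$ of rows, put

$$\nu_S=\max\{\|u\|_\infty\mid\|A_Su\|_\infty\le1\}.$$

This number can be computed by $r$ linear programs. With $K=r^4$ and $\pi_j=(2j,-j^2)$, consider the following system in $x=(u,y,w)\in\mathbb R^r\times\mathbb R\times\mathbb R^2$:

$$Au=0,\qquad g_j(x)=K^2u_j+Ky+\pi_j^tw\le0,\quad j=1,\dots,r. \tag{4}$$

The points $\pi_j$ lie on a parabola, so each inequality defines its own facet of $\Omega$. An error in $u_j$ displaces the $j$th facet, and far along that facet the other inequalities play no role.

**Lemma 5.** *For system (4) we have $J_-=\emptyset$. Every reduction keeps a spanning set $S$ of equations and has modulus at least $\kappa_S$. Moreover, for every spanning $S$,*

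$$(K-3r^2)\,\nu_S\le\kappa_S\le(K+3r^2)\max\{\nu_S,1\}.$$

*Proof.* The direction $(0,-1,0)$ lies in $L_\Omega(0)$ and decreases every $g_j$, so $J_-=\emptyset$. If $A_Su=0$ for some $u\ne0$, the positive multiples of $(u,-K\|u\|_\infty,0)$ satisfy $A_Su=0$ and all inequalities, but lie outside $\Omega$. Thus a reduction keeps a spanning set $S$. Deleting inequalities can only lower the residual, so its modulus is at least $\kappa_S$.

For the upper bound, let $R_S(x)\le1$. Then $\|u\|_\infty\le\nu_S$ and $Ky+\pi_j^tw\le1+K^2\nu_S$ for all $j$. Hence $(0,\ y-K\nu_S-1/K,\ w)\in\Omega$, and

$$d(x,\Omega)\le(\sqrt r+K)\nu_S+1/K\le(K+3r^2)\max\{\nu_S,1\}.$$

For the lower bound, choose $u$ and $j$ with $\|A_Su\|_\infty\le1$ and $u_j=-\nu_S$. Put $w=2K^2\nu_S\,(j,1)$ and choose $y$ so that $g_j(x)=0$. For $k\ne j$,

$$g_k(x)=g_k(x)-g_j(x)=K^2(u_k-u_j)-2K^2\nu_S(k-j)^2\le0.$$

Thus $R_S(x)\le1$. The form $Ky+\pi_j^tw$ is nonpositive on $\Omega$ and equals $K^2\nu_S$ at $x$. Since $\|\pi_j\|_2\le3r^2$,

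$$d(x,\Omega)\ge\frac{K^2\nu_S}{K+3r^2}\ge(K-3r^2)\nu_S.\qquad∎$$

We will use this lemma three times, in the following form.

**Corollary 1.** *Suppose that from a formula $\varphi$ one can compute in polynomial time an integer matrix $A$ of full column rank $r\ge3$, an integer $\bar m\ge r$ and a rational $\beta>0$ such that*

1. *if $\varphi$ is satisfiable, then $\nu_B\le1$ for some basis $B$;*
2. *otherwise, $\nu_S\ge\beta$ for every spanning $S$ with $|S|\le\bar m$.*

*Let $\alpha<(1-6/r^2)\beta$. Then it is NP-hard to find a reduction of (4) with at most $\bar m$ equations and modulus at most $\alpha\kappa^*$. This remains true if success is required only when $\varphi$ is satisfiable.*

*Proof.* If $\varphi$ is satisfiable, then $\kappa^*\le K+3r^2$. By Lemma 5, the equations $S$ of the required reduction form a spanning set with

$$\nu_S\le\alpha\,\frac{r^2+3}{r^2-3}<\beta.$$

If $\varphi$ is unsatisfiable, no spanning set with at most $\bar m$ elements has this property. Computing $\nu_S$ for the output therefore decides satisfiability. ∎

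We can now prove the main result.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. It is NP-hard to find an MFCQ-reduction with modulus at most $(1-\varepsilon)r\kappa^*$. This holds for homogeneous linear systems in $\mathbb R^{r+3}$ with integer coefficients of absolute value at most $r^8$, even under the promise that $\kappa^*\le(1+\varepsilon)\kappa$.*

*Proof.* We may take $\varepsilon$ rational. By Lemma 4, the hypotheses of Corollary 1 hold for $A=A^\varphi$, $\bar m=r$ and $\beta=D-1$. An MFCQ-reduction has at most $r$ equations, and (2) gives

$$(1-6/r^2)(D-1)\ge(1-\varepsilon/2)^2r>(1-\varepsilon)r.$$

It remains to check the promise when $\varphi$ is satisfiable. The vector with $\xi=e_1-e_2$ and $(t,z)=0$ shows that $\nu_E\ge1$. Thus $\kappa=\kappa_E\ge K-3r^2$ by Lemma 5. Since $r\ge8/\varepsilon$,

$$\frac{\kappa^*}{\kappa}\le\frac{r^2+3}{r^2-3}\le1+\varepsilon.\qquad∎$$

Theorems 1 and 3 identify the threshold under C-CRSC, including its leading constant. The threshold is the same under any stronger assumption that covers linear constraints, such as CRSC.

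**Remark 2.** The hardness does not come from unequal scaling of the constraints. Introduce variables $\theta_1,\dots,\theta_D$ and replace each core form $\xi_k$ by the pair $K^2\theta_k\pm\xi_k$, where now $r=2D+b$ and $K=r^4$. All gradients in (4) then have squared norm between $K^4$ and $K^4+rK^2$.

If both forms of a pair are bounded by $1$, then $|\xi_k|\le1$ and $|\theta_k|\le K^{-2}$. So the first two bounds in item 1 of Lemma 4 persist. In item 2, if a basis omits one form of the $k$th pair, use $\xi=De_k-\mathbf 1$ and choose $\theta_k$ to cancel the other form. All remaining coordinates of $\theta$ are zero. If the basis contains all pairs, take $\theta=0$. We still obtain $\|A_Bu\|_\infty\le1$ and $\|u\|_\infty\ge D-1$.

Hence, with gradients of almost equal length, the factor $(1-\varepsilon)r/2$ is NP-hard in general, and $(1-\varepsilon)\sqrt{r/2}$ is NP-hard for equations alone.

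### 4.1 Reductions to LICQ

To reach MFCQ, one may keep all inequalities in $J_+$ [2, Theorem 4]. To reach LICQ, one may have to choose among them. This extra choice rules out any approximation factor that depends only on $r$.

**Theorem 4.** *Fix an integer $c\ge1$. Consider homogeneous linear systems in $\mathbb R^n$ with integer coefficients and $r=1$ that admit an LICQ-reduction. It is NP-hard to find an LICQ-reduction whose modulus is at most $2^{n^c}$ times the least modulus of an LICQ-reduction.*

*Proof.* Given positive integers $\alpha_1,\dots,\alpha_N$, it is NP-complete to decide whether $\sum\tau_i\alpha_i=0$ for some signs $\tau_i\in\{-1,1\}$ [12]. Put

$$n=N+2,\qquad W=(N+3)2^{n^c}+1,\qquad P=\sum_{i=1}^N(W\alpha_i+1).$$

In the variables $(u,y,v)\in\mathbb R\times\mathbb R^N\times\mathbb R$, consider

$$u=0,\qquad Py_i\pm W\alpha_iu\le0\quad(i=1,\dots,N),\qquad v-P\sum_iy_i\le0.$$

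Here $\Omega=\{u=0,\ y\le0,\ v\le P\sum_iy_i\}$. All inequalities are strict at $(0,-\mathbf 1,-PN-1)$, so $J_-=\emptyset$ and $r=1$.

The same point shows that a reduction must keep the equation, since otherwise its solution set would have interior points near $0$. It must keep the last inequality, to exclude the positive multiples of $(0,0,1)$. It must keep an inequality of the $i$th pair, to exclude the positive multiples of $(0,e_i,0)$. LICQ allows at most $n$ constraints, so exactly one inequality of each pair is kept. Conversely, every such choice is an LICQ-reduction. Let $\tau$ be the chosen signs, and put $\Delta=\sum\tau_i\alpha_i$.

Suppose that $\Delta=0$ and that $(u,y,v)$ has residual at most $1$. Set

$$y_i'=y_i+(W\tau_i\alpha_iu-1)/P,\qquad v'=v-N-1.$$

Then $y'\le0$ and $v'-P\sum y_i'=v-P\sum y_i-1\le0$. Thus $(0,y',v')\in\Omega$. Since $\|y-y'\|_2\le1$, the modulus is at most $N+3$.

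Suppose that $\Delta\ne0$. The point with $u=-\operatorname{sign}\Delta$, $y_i=-W\tau_i\alpha_iu/P$ and $v=W|\Delta|$ has residual $1$. Since $v\le0$ on $\Omega$, the modulus is at least $W$.

If a zero signed sum exists, a reduction of the required quality must therefore have $\Delta=0$. ∎

## 5 Reductions that keep redundant equations

One may try to avoid Theorem 3 by keeping more than $r$ equations. This gives up MFCQ in exchange for a smaller modulus. We still compare the output with the best MFCQ-reduction, which only makes the task easier.

We first treat a sublinear number of extra equations. The idea is to use more blocks than there are extra equations. The core must then supply several independent forms $\sigma_j$. For this we pair the identity matrix with a Hadamard matrix, as in discrete uncertainty principles [11].

**Theorem 5.** *Fix $\gamma\in(0,1)$ and a polynomial-time computable integer function $s=s(r)$ with $0\le s\le r^{1-\gamma}$. For homogeneous linear systems with polynomially bounded integer coefficients, it is NP-hard to find a reduction with at most $r+s$ equations and modulus at most*

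$$\frac{r}{9\sqrt{s+1}}\;\kappa^*.$$

*Proof.* Let $\varphi$ and $b$ be as in Section 3. Put $r=(16(b+2))^{\lceil1/\gamma\rceil}$ and $K=r^4$. Let $q$ be the power of $4$ with $s+1\le q<4(s+1)$. Then $q\le8r^{1-\gamma}$, so $q(b+2)\le r/2$. It follows that

$$T:=\Big\lfloor\frac{r-qb}{2q}\Big\rfloor\ge\frac r{4q}.$$

Let $H$ be the Sylvester–Hadamard matrix of order $q$. Its entries are $\pm1$, and $HH^t=qI$. The core variables are $\xi^1,\dots,\xi^T,\zeta^1,\dots,\zeta^T\in\mathbb R^q$, and each of their coordinates is a core form. Put

$$(\sigma_1,\dots,\sigma_q)^t=\sqrt q\sum_{i=1}^T\xi^i+H\sum_{i=1}^T\zeta^i.$$

Attach a block of $\varphi$, with its own variables, to each $\sigma_j$. Add $r-qb-2qT$ padding variables, each appearing only in its own coordinate form. All these forms are the rows of an integer matrix $A$ of full column rank $r$.

Suppose that $\varphi$ is satisfiable. Select all core and padding forms, and in each block the regular set from item 1 of Lemma 3. When the selected forms are bounded by $1$, we have $|\sigma_j|\le2qT\le r$. Lemma 3 then gives $\nu_B\le1$.

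Suppose that $\varphi$ is unsatisfiable, and let $S$ be spanning with $|S|\le r+s$. We show that $\nu_S\ge T\sqrt q$. In each case below, the variables not mentioned are zero.

*Case 1: $S$ omits the $k$th coordinate of some $\xi^i$.* Set that $\xi^i$ equal to $T\sqrt q\,e_k$, and set $\zeta^1=\dots=\zeta^T=-H^te_k$. Then all $\sigma_j$ vanish, and so do all block forms. The core forms in $S$ are bounded by $1$, so $\nu_S\ge T\sqrt q$.

*Case 2: $S$ omits the $k$th coordinate of some $\zeta^i$.* Set that $\zeta^i$ equal to $T\sqrt q\,e_k$, and set $\xi^1=\dots=\xi^T=-He_k$. The same argument applies.

*Case 3: $S$ contains all core forms.* Since $S$ is spanning, it contains all padding forms and a regular set from each block. Since $q>s$, some block $j$ contributes exactly $b$ forms. Set $\xi^1=\dots=\xi^T=e_j$. Then $\sigma_j=T\sqrt q$, and the forms of all other blocks vanish. Choose the variables of block $j$ to make its selected forms vanish. By Lemma 3, one of these variables is at least $T\sqrt q$.

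We may thus apply Corollary 1 with $\bar m=r+s$ and

$$\beta=T\sqrt q\ge\frac r{4\sqrt q}>\frac r{8\sqrt{s+1}}.$$

The claim follows because $1-6/r^2>8/9$. ∎

For $s\le r$, Theorem 1 achieves the factor $2r/\sqrt{s+1}$. Theorem 5 is therefore tight up to an absolute constant.

### 5.1 Linearly many extra equations

If the output may have a large constant multiple of $r$ equations, it can keep the whole system above. We need blocks in which an unsatisfiable formula forces many more equations to be kept. They come from the following hardness theorem for set cover, which was applied to sparse solutions of linear systems in [1, 4].

**Lemma 6** ([6]; see also [4]). *For every constant $c>1$, one can compute in polynomial time, from a formula $\varphi$, a finite set $U$, a family $\mathcal F$ of subsets of $U$ and an integer $1\le k\le|U|$ with the following properties. If $\varphi$ is satisfiable, then $U$ is partitioned by at most $k$ members of $\mathcal F$. Otherwise, every cover of $U$ by members of $\mathcal F$ has at least $ck$ members.*

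Giving each element of each block its own variable would make $r$ too large. We instead represent the elements by almost orthogonal forms on a common core, using graphs of polynomials as in [10]. Almost orthogonal vectors are used for a related obstruction in [7, Theorem 3.8].

**Theorem 6.** *Fix an integer $\Gamma\ge1$ and $\gamma\in(0,1/2)$. For homogeneous linear systems with polynomially bounded integer coefficients, it is NP-hard to find a reduction with at most $\Gamma r$ equations and modulus at most $r^{1/2-\gamma}\kappa^*$.*

*Proof.* Apply Lemma 6 with $c=3\Gamma+1$. Add the empty set to $\mathcal F$, and write $N=|U|$. By Bertrand's postulate, we can find a prime $q$ of polynomial magnitude with

$$q^{2\gamma}\ge4N(k+2)^{3/2}. \tag{5}$$

In particular, $q\ge4N$. Put $r=q^2(k+2)$ and $K=r^4$.

The core forms are the coordinates of a vector $\xi$ indexed by $\mathbb F_q^2$. There are $q^2$ blocks. To each pair $(j,\omega)$, consisting of a block and an element of $U$, assign a different polynomial $P_{j,\omega}$ over $\mathbb F_q$ of degree at most $2$. This is possible because $q^2N\le q^3$. Put

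$$\sigma_{j,\omega}=\sum_{a\in\mathbb F_q}\xi_{(a,\,P_{j,\omega}(a))}.$$

Block $j$ has variables $t_{j,1},\dots,t_{j,k}$ and $z_j$. Its forms are $k+1$ times the following:

$$v_{j,i,F}=Kt_{j,i}+\sum_{\omega\in F}\sigma_{j,\omega}\qquad(1\le i\le k,\ F\in\mathcal F),$$

$$v_{j,0}=z_j-K\sum_{i=1}^kt_{j,i}-\sum_{\omega\in U}\sigma_{j,\omega}.$$

The resulting integer matrix $A$ has full column rank $r$.

Suppose that $\varphi$ is satisfiable. Let $F_1,\dots,F_k\in\mathcal F$ partition $U$, with empty sets allowed. Select the core forms and, in each block, the forms corresponding to $v_{j,0}$ and to $v_{j,i,F_i}$, $i=1,\dots,k$. They have a triangular coefficient matrix with nonzero diagonal, so they form a basis $B$. If they are bounded by $1$, then $|t_{j,i}|\le(1+Nq)/K\le1$ and

$$|z_j|=\Big|v_{j,0}+\sum_{i=1}^kv_{j,i,F_i}\Big|\le1.$$

Hence $\nu_B\le1$.

Suppose that $\varphi$ is unsatisfiable, and let $S$ be spanning with $|S|\le\Gamma r$. Some block $j_0$ contributes at most $\Gamma(k+2)\le3\Gamma k<ck$ forms. The sets $F$ that index its selected forms therefore miss an element $\omega_0\in U$.

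Let $\xi$ be the indicator vector of the graph of $P_{j_0,\omega_0}$. Two different polynomials of degree at most $2$ agree in at most two points. Thus $\sigma_{j_0,\omega_0}=q$, and every other $\sigma_{j,\omega}$ lies in $[0,2]$. In every block, set $t_{j,i}=0$ for all $i$ and $z_j=\sum_{\omega}\sigma_{j,\omega}$, so that $v_{j,0}=0$.

No selected form $v_{j,i,F}$ contains the term $\sigma_{j_0,\omega_0}$. All forms in $S$ are therefore bounded by $2N(k+1)$, while $z_{j_0}\ge q$. By (5) and $r\ge q^2$,

$$\nu_S\ge\beta:=\frac q{2N(k+1)}\ge\frac{\sqrt r}{2N(k+2)^{3/2}}\ge2r^{1/2-\gamma}.$$

Since $1-6/r^2>1/2$, Corollary 1 with $\bar m=\Gamma r$ completes the proof. ∎

With $s=r$, Theorem 1 achieves the factor $2\sqrt r$. For $\Gamma\ge2$, the exponent $1/2$ in Theorem 6 is therefore optimal unless P = NP.

## 6 Conclusions

The results of [2] guarantee, under C-CRSC, a reduction to MFCQ and a local error bound. We have determined how far this guarantee can be strengthened into an efficient choice of a well-conditioned reduction. Unless P = NP, the threshold for the approximation factor is $r$, and a simple exchange method reaches it up to a factor $1+\varepsilon$. The obstruction already occurs for linear systems that have an almost lossless reduction.

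The exchange method remains optimal up to a constant when $s\le r^{1-\gamma}$ redundant equations are kept. It has the optimal exponent when $\Gamma r$ equations are kept, for fixed $\Gamma\ge2$. For LICQ, no factor depending only on $r$ is achievable, which gives a computational reason to take MFCQ as the target of reductions.

The case of equations alone is not settled. Its threshold lies between $\sqrt r$ and $r$, and Remark 1 connects its spectral version with the conjecture of [13].
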